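\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SC}{\mu_{\mathrm{SC}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The semicircle law for planar Watts--Strogatz graphs]{The semicircle law for planar Watts--Strogatz graphs: only rational polygons keep the threshold of the ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
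Meunier and O'Rourke proved that the normalized adjacency spectrum of the Watts--Strogatz graph with $n$ vertices, mean degree $K=o(n)$ and rewiring probability $p$ converges to the semicircle law whenever $pK\to\infty$. We study how far this theorem extends when the ring is replaced by a $d$-dimensional discrete torus, and the interval of neighbors by a dilate of a fixed symmetric convex body $\Omega$. For $d=2$, we prove that it remains true if and only if $\Omega$ is a polygon whose sides have rational slopes.

Still assuming $K=o(n)$ and $pK\to\infty$, we find the exact threshold for other shapes. For almost every rotation of a polygon, the semicircle law holds if and only if $pK/\log^2K\to\infty$. For a smooth, positively curved body in dimension $d\ge2$, it holds if and only if $pK^{1/d}\to\infty$. For the ball, we identify the limit at the threshold and show that below it the spectrum escapes to infinity. The main tool for the planar classification is an inequality that bounds the number of vertices of the Newton polygon of an integer polynomial in terms of logarithmic integrals.
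\end{abstract}

\maketitle

\section{Introduction and main results}

Small-world networks combine dense local connections with a few long-range ones. Watts and Strogatz \cite{WS} modeled them by placing $n$ vertices on a ring, joining each to the $K$ closest ones, and moving one end of each edge to a random vertex with probability $p$. The ring is the simplest choice of local geometry. Small-world models built on lattices of dimension two or more have been in use almost from the start \cite{Kleinberg,NW,Watts}.

Meunier and O'Rourke \cite[Theorem 2]{MO} recently found the limiting spectrum of the ring model. If $pK\to\infty$ and $K/n\to0$, the eigenvalues of the adjacency matrix, divided by $\sqrt{Kp(2-p)}$, follow the semicircle law $\SC$. This hypothesis asks very little. Almost all edges may stay in place, as long as the number of shortcuts per vertex diverges. The reason is that all but a small proportion of the eigenvalues of the ring lattice are bounded, however large $K$ is \cite[Lemma 10]{MO}.

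Their coupling argument makes no essential use of the ring, which suggests that the theorem might hold for any reasonable local geometry. We show that it does not, and in the plane we determine exactly which convex neighborhoods allow it.

\subsection{Our contribution}

We let the neighbors of a vertex be the lattice points in a large dilate of a convex body $\Omega$. In the plane, the theorem of \cite{MO} holds for polygons with rational slopes and fails for every other $\Omega$. No smoothness or Diophantine assumption is made. For example, it holds for a square or a regular octagon with a horizontal side, and it fails for the same square turned by $30^\circ$.

For several families of shapes we prove matching upper and lower bounds on the amount of rewiring required. They are collected in Table~\ref{tab}. The condition in its last line is sufficient for every convex body.

\begin{table}[ht]
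\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\hline
Shape $\Omega$ & Semicircle law if and only if\\
\hline
Polytope with rational normals, $d\ge1$ & (no further condition)\\
Almost every rotation of a polygon, $d=2$ & $pK/\log^2K\to\infty$\\
Parallelepiped satisfying \eqref{eq:norm}, $d\ge2$ & $pK/(\log K)^{2d-2}\to\infty$\\
Smooth, positively curved body, $d\ge2$ & $pK/K^{1-1/d}\to\infty$\\
\hline
\end{tabular}
\medskip
\caption{Thresholds under the assumptions $pK\to\infty$ and $K/n\to0$.}
\label{tab}
\end{table}

The lower bounds require showing that a \emph{positive proportion} of the eigenvalues of the initial lattice are large. The usual norms do not detect this. The mean square of these eigenvalues is $K$ for every shape, and the associated $L^1$ norm has order $\log^dK$ for every polytope, rational or not.

\subsection{Definition of the model}

A \emph{shape} is a compact convex set $\Omega\subset\R^d$ with nonempty interior such that $\Omega=-\Omega$. It is \emph{rational} if it is a polytope each of whose facets has an integer normal vector. In the plane this means a polygon whose sides are vertical or have rational slope. The vertices need not be rational. For $R>0$ we put
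\[
Q_R=R\Omega\cap\Z^d,\qquad K=\#Q_R-1,
\]
and we let $Q_R^+$ consist of the nonzero points of $Q_R$ whose first nonzero coordinate is positive.

\begin{defi}[Watts--Strogatz graph of shape $\Omega$]\label{def:model}
Let $p\in(0,1]$, and let $L$ be a positive integer such that the points of $Q_R$ are distinct modulo $L$. The vertex set is $(\Z/L\Z)^d$, of size $n=L^d$.
\begin{enumerate}
\item \textbf{Initial lattice.} Join $x$ to $x+s$ for every vertex $x$ and every $s\in Q_R^+$.
\item \textbf{Rewiring.} Visit the vertices $x$ in a fixed order and, for each of them, the points $s\in Q_R^+$ in a fixed order. Independently with probability $p$, replace $\{x,x+s\}$ by $\{x,y\}$, where $y$ is uniform among the vertices other than $x$ that are not currently adjacent to $x$. If there is no such vertex, keep the edge.
\end{enumerate}
\end{defi}

For $d=1$ this is the model of \cite{MO}. We write $A$ for the adjacency matrix and $\sigma=\sqrt{Kp(2-p)}$. The shape is fixed, while $(L,R,p)$ runs through a sequence whose index we suppress. The sequence is \emph{admissible} if
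\[
pK\to\infty\qquad\text{and}\qquad K/n\to0.
\]
In that case $R\to\infty$, $K\sim\vol(\Omega)R^d$ and $R/L\to0$. We say that \emph{the semicircle law holds} if the empirical spectral distribution $\mu_{A/\sigma}$ converges weakly in probability to $\SC$.

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $d=2$. The semicircle law holds along every admissible sequence if and only if $\Omega$ is rational. More precisely:
\begin{enumerate}
\item If $\Omega$ is rational, the semicircle law holds along every admissible sequence. This part is valid for all $d\ge1$.
\item If $\Omega\subset\R^2$ is not rational, then for every sequence $(L,R)$ with $R\to\infty$ and $K/n\to0$ there is a choice of $p$ with $pK\to\infty$ for which the semicircle law fails.
\end{enumerate}
\end{thm}

The proof rests on an estimate for exponential sums over lattice polygons. Let $P\subset\R^2$ be a convex polygon with integer vertices and nonempty interior. With $e(t)=e^{2\pi it}$ and $\T=\R/\Z$, define
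\[
F_P(\theta)=\sum_{x\in P\cap\Z^2}e(x\cdot\theta),\qquad\theta\in\T^2.
\]
For a vertex $v$, let $C_v$ be the cone generated by $P-v$. The bounded edges of $\conv(C_v\cap\Z^2\setminus\{0\})$ form a polygonal line, called the \emph{sail} of $C_v$. Let $\ell_v\ge1$ be the number of these edges, and put
\[
N(P)=\sum_v\ell_v.
\]
Thus $N(P)$ is large when $P$ has many corners, or when one corner is arithmetically complicated.

\begin{thm}\label{thm:kernel}
There are absolute constants $c,C,N_0>0$ such that every such polygon satisfies
\begin{equation}\label{eq:upper}
\int_{\T^2}|F_P|^{1/2}\le CN(P)
\end{equation}
and, if $N(P)\ge N_0$,
\begin{equation}\label{eq:lower}
\meas\{|F_P|\ge N(P)^{1/10}\}\ge c.
\end{equation}
Consequently, for any planar shape and any admissible sequence, with $N_R=N(\conv Q_R)$, the semicircle law holds if $pK/N_R^4\to\infty$, and only if $pK/N_R^{1/5}\to\infty$.
\end{thm}

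We turn to exact thresholds. Call an irrational number \emph{typical} if the denominators $q_k$ of its continued fraction convergents satisfy $\log q_k=O(k)$. Almost every real number is typical, and so is every quadratic irrational.

\begin{thm}\label{thm:poly}
Assume one of the following.
\begin{enumerate}
\item $d=2$, and $\Omega$ is a polygon with at least one side of typical slope.
\item $d\ge2$, and $\Omega=\{x:\max_i|\lambda_i(x)|\le1\}$ for independent linear forms $\lambda_1,\dots,\lambda_d$ such that
\begin{equation}\label{eq:norm}
\inf_{x\in\Z^d\setminus\{0\}}|\lambda_1(x)\cdots\lambda_d(x)|>0.
\end{equation}
\end{enumerate}
Then, along an admissible sequence, the semicircle law holds if and only if
\[
\frac{pK}{(\log K)^{2d-2}}\to\infty.
\]
\end{thm}

Forms satisfying \eqref{eq:norm} exist in every dimension. One identifies $\Z^d$ with the ring of integers of a totally real number field and takes the $d$ real embeddings.

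For the ball we need the random series
\[
Y=\frac1\pi\sum_{m\in\Z^d}\frac{\cos(2\pi\Phi_m)}{|m+\Theta|^{(d+1)/2}},
\]
where $\Theta$ is uniform on $(0,1)^d$, the $\Phi_m$ are uniform on $\T$, and all are independent. Given $\Theta$, the terms are centered and have summable variances, so the series converges almost surely. We denote free additive convolution by $\boxplus$.

\begin{thm}\label{thm:curved}
Let $d\ge2$, and consider an admissible sequence.
\begin{enumerate}
\item For every shape, the semicircle law holds if $pK^{1/d}\to\infty$.
\item If $\partial\Omega$ is $C^\infty$ with everywhere positive Gaussian curvature, this condition is also necessary.
\item Let $\Omega$ be the unit ball. If $pR\to\kappa\in(0,\infty)$, then
\[
\mu_{A/\sigma}\to\SC\boxplus\operatorname{Law}\Big(Y\big/\sqrt{2\kappa\vol(\Omega)}\Big)\qquad\text{weakly in probability}.
\]
If $pR\to0$, then $\mu_{A/\sigma}(I)\to0$ in probability for every bounded interval $I$.
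\end{enumerate}
\end{thm}

For instance, a disc with $p=K^{-2/3}$ gives about $K^{1/3}$ shortcuts per vertex, yet only $o(n)$ of the normalized eigenvalues lie in $[-2,2]$.

The link between these spectral statements and exponential sums is the following proposition. It involves the real-valued Dirichlet kernel
\[
F_R(\theta)=\sum_{x\in Q_R}e(x\cdot\theta),\qquad\theta\in\T^d.
\]

\begin{prop}\label{prop:criterion}
Fix a shape and an admissible sequence.
\begin{enumerate}
\item If the distribution of $(1-p)F_R/\sigma$ under Lebesgue measure converges weakly to a probability measure $\nu$, then $\mu_{A/\sigma}\to\SC\boxplus\nu$ weakly in probability. If it converges vaguely to $0$, then so does $\mu_{A/\sigma}$, in probability.
\item The semicircle law holds if and only if $F_R/\sqrt{pK}\to0$ in measure.
\end{enumerate}
\end{prop}

\subsection{Discussion and conjectures}

Theorem~\ref{thm:kernel} places the threshold of every planar shape between two powers of $N_R$. We do not claim that the exponents $1/5$ and $4$ are optimal. For $d\ge3$, our lower bounds cover only the shapes in Theorems~\ref{thm:poly} and~\ref{thm:curved}, because we decompose a cone along its sail in a way that is special to the plane. We expect the classification itself to persist.

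\begin{conj}
Let $d\ge3$. If the semicircle law holds along every admissible sequence, then $\Omega$ is rational.
\end{conj}

\subsection{Related work}

The closest result is that of \cite{MO}. Earlier studies of the ring spectrum include the simulations in \cite{FDBV} and the moment computations in \cite{Nakkirt}. Proposition~\ref{prop:criterion} is proved by known methods. We use a Poissonized version of the coupling in \cite[Proposition 7]{MO}, and then derive Pastur's equation \cite{Pastur} by the expansion of \cite{KKP}. For the general connection between band matrices and free probability, see \cite{Shl}.

The $L^1$ norms of $F_R$, known as Lebesgue constants, have a large literature, surveyed in \cite{Lif}. Belinsky showed that they have order $\log^dR$ for all polytopes, and Podkorytov found that their finer asymptotics depend on the arithmetic of the polygon; see also \cite{KL}. We are not aware of an earlier characterization of the shapes for which $F_R$ is bounded in measure.

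The upper bound \eqref{eq:upper} follows readily from Brion's formula \cite{Brion} and a signed cone decomposition of the kind used by Barvinok \cite{Barvinok}. The lower bound uses the half-plane outer functions of Helson and Lowdenslager \cite{HL}. It is classical that the Mahler measure of a polynomial dominates the coefficient at each single vertex of its Newton polygon; see \cite{DS} for related bounds. Our step is to compare the outer functions of different half-planes, so as to control many vertices at once.

The scales $\log R$ and $R^{(d-1)/2}$ are familiar from discrepancy theory, where other parameters are randomized \cite{DF,Kesten}. Random series resembling $Y$ appear in \cite{BCDL,DF}, and our treatment of the ball follows the same pattern of Poisson summation and equidistribution of phases. Lattices satisfying \eqref{eq:norm} are a standard source of well-distributed point sets \cite{Skriganov}.

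\subsection{Overview of the paper}

After fixing notation in Section~\ref{sec:notation}, we prove Theorem~\ref{thm:kernel} in Section~\ref{sec:kernel} and deduce Theorem~\ref{thm:main} in Section~\ref{sec:main}. Sections~\ref{sec:poly} and~\ref{sec:curved} establish the exact thresholds. The classical results we quote are stated in Appendix~\ref{sec:tools}, and Proposition~\ref{prop:criterion} is proved in Appendix~\ref{sec:criterion}.

\section{Notation}\label{sec:notation}

The torus $\T^d$ carries Lebesgue probability measure, written $\meas$. Unmarked integrals and the norms $\|\cdot\|_r$ refer to it. A family of functions is \emph{bounded in measure} if $\meas\{|f|>t\}\to0$ as $t\to\infty$, uniformly over the family. We write $\widehat f(x)=\int f(\theta)e(-x\cdot\theta)\,d\theta$, and use the same convention for Fourier transforms on $\R^d$. The \emph{Newton polygon} of a trigonometric polynomial $f$ on $\T^2$ is $\conv\{x:\widehat f(x)\ne0\}$.

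The measure $\SC$ has density $\frac1{2\pi}\sqrt{4-t^2}$ on $[-2,2]$. For a real symmetric $n\times n$ matrix $H$, the measure $\mu_H$ gives mass $1/n$ to each eigenvalue. The Stieltjes transform of a finite measure is $s_\mu(z)=\int(t-z)^{-1}\mu(dt)$, and $s_H=s_{\mu_H}$.

The positive constants $c,C$ may change from line to line. They are absolute in Section~\ref{sec:kernel}. Elsewhere they may depend on $\Omega$, but not on $L$, $R$ or $p$.

\section{Proof of Theorem~\ref{thm:kernel}}\label{sec:kernel}

The key estimate says that an integer polynomial whose Newton polygon has many vertices must be large in a logarithmic sense.

\begin{prop}\label{prop:vertices}
Let $f\ne0$ be a trigonometric polynomial on $\T^2$ with integer coefficients. Let $u\ge0$ be a smooth function with $|f|\le e^u$, and put $M=\int u$. Then the Newton polygon of $f$ has at most
\[
160\,e^{4M}\big(1+\|u\|_2^2\big)
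\]
vertices.
\end{prop}

No bound in terms of $\int\log|f|$ alone is possible. For pairwise nonparallel $b_1,\dots,b_k\in\Z^2$, the polynomial $f=\prod_j(1+e(b_j\cdot\theta))$ has $2k$ vertices and $\int\log|f|=0$.

We also need the following facts about a lattice polygon $P$.

\begin{lemma}\label{lem:sail}
Let $v$ be a vertex of $P$. Let $w_0,\dots,w_\ell$ be the consecutive vertices of the sail of $C_v$, where $\ell=\ell_v$, and let $\delta_i$ be the primitive integer vector in the direction of $w_i-w_{i-1}$.
\begin{enumerate}
\item Any two consecutive terms of $w_0,\delta_1,w_1,\dots,\delta_\ell,w_\ell$ form a basis of $\Z^2$.
\item The generating function $S_v(z)=\sum_{x\in C_v\cap\Z^2}z^x$ equals, as a rational function,
\[
\frac1{1-z^{w_\ell}}+\sum_{i=1}^{\ell}\frac1{1-z^{\delta_i}}\left(\frac{z^{w_{i-1}}}{1-z^{w_{i-1}}}-\frac{z^{w_i}}{1-z^{w_i}}\right).
\]
\item The Newton polygon of $F_P(\theta)-e(v\cdot\theta)$ has at least $\ell_v+1$ vertices.
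\end{enumerate}
\end{lemma}

Part (3) lets us treat the two sources of complexity in $N(P)$ together. Deleting one monomial changes $F_P$ by only $1$, and turns a complicated corner into many vertices. We first deduce the theorem, and then prove the proposition and the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Write $N=N(P)\ge3$. By Brion's formula (Theorem~\ref{thm:brion}) and Lemma~\ref{lem:sail}(1)--(2), $F_P$ is almost everywhere a sum of at most $3N$ terms, each bounded in modulus by
\[
\frac2{|1-e(a\cdot\theta)|\,|1-e(b\cdot\theta)|}
\]
for some basis $(a,b)$ of $\Z^2$. The map $\theta\mapsto(a\cdot\theta,b\cdot\theta)$ preserves Lebesgue measure, so the integral of the square root of this expression is a finite absolute constant. Subadditivity of the square root gives \eqref{eq:upper}.

Put $u=\frac12\log(2+2|F_P|^2)$ and $M=\int u$. The function $u$ is smooth and positive, and
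\begin{equation}\label{eq:u}
1+|F_P|\le e^u\le2\max(1,|F_P|).
\end{equation}
By \eqref{eq:upper}, $\int\exp(\frac12(u-2\log N))\le C$. Therefore
\begin{equation}\label{eq:uL2}
\|u\|_2\le2\log N+\|(u-2\log N)_+\|_2\le C\log N.
\end{equation}

By \eqref{eq:u}, Proposition~\ref{prop:vertices} applies with this same $u$ to $F_P$ and to each $F_P-e(v\cdot\theta)$. In view of Lemma~\ref{lem:sail}(3), the number of vertices of $P$ and all the numbers $\ell_v$ are at most $Ce^{4M}\log^2N$. Hence $N\le Ce^{8M}\log^4N$, which gives $M\ge\frac19\log N$ for large $N$.

Let $E=\{|F_P|\ge N^{1/10}\}$. Using \eqref{eq:u} off $E$, and the Cauchy--Schwarz inequality with \eqref{eq:uL2} on $E$, we obtain
\[
\tfrac19\log N\le M\le\log2+\tfrac1{10}\log N+C(\meas E)^{1/2}\log N.
\]
This proves \eqref{eq:lower}.

For the last assertion, take $P=\conv Q_R$, so that $F_P=F_R$. If $pK/N_R^4\to\infty$, then $F_R/\sqrt{pK}\to0$ in measure by \eqref{eq:upper}. If $pK/N_R^{1/5}$ is bounded along a subsequence, then $N_R\to\infty$ along it, and \eqref{eq:lower} rules out such convergence. Proposition~\ref{prop:criterion}(2) finishes the proof.
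\end{proof}

\subsection{Proof of Proposition~\ref{prop:vertices}}

For each vertex $v$, choose a unit vector $\eta_v$ of irrational slope such that $\eta_v\cdot(x-v)>0$ for every other frequency $x$ of $f$. These vectors are distinct. Define
\[
a_v(\theta)=M+2\sum_{x:\,\eta_v\cdot x>0}\widehat u(x)e(x\cdot\theta),\qquad g_v=fe^{-a_v}.
\]
The series converges absolutely. Since $u$ is real and $\eta_v\cdot x\ne0$ for $x\in\Z^2\setminus\{0\}$, we have $\operatorname{Re}a_v=u$. It follows that, for any two vertices $v,w$,
\begin{equation}\label{eq:g}
|g_v|\le1\qquad\text{and}\qquad|g_v-g_w|\le|a_v-a_w|.
\end{equation}
Expanding the exponential shows that $e^{-a_v}$ has constant term $e^{-M}$, and that all its other frequencies satisfy $\eta_v\cdot x>0$. By the choice of $\eta_v$,
\begin{equation}\label{eq:coef}
|\widehat{g_v}(v)|=e^{-M}|\widehat f(v)|\ge e^{-M}.
\end{equation}

Let $k$ be the number of vertices, $r=\lfloor4e^{2M}\rfloor+1\le5e^{2M}$ and $b=\lfloor k/r\rfloor$. Suppose that
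\begin{equation}\label{eq:b}
b>32e^{2M}\|u\|_2^2.
\end{equation}
Order the vertices by the angle of $\eta_v$, and form $b$ disjoint blocks of $r$ consecutive vertices. The vectors $\eta_v$ of different blocks lie in disjoint arcs of the unit circle.

Say that $x\in\Z^2\setminus\{0\}$ \emph{splits} a block if $\eta_v\cdot x$ takes both signs on it. The corresponding arc then contains one of the two unit vectors orthogonal to $x$, so $x$ splits at most two blocks. Hence there is a block for which the sum of $|\widehat u(x)|^2$ over the $x$ that split it is at most $2\|u\|_2^2/b$. For $v,w$ in this block, \eqref{eq:g} and Parseval's identity give
\[
\|g_v-g_w\|_2^2\le\|a_v-a_w\|_2^2\le\frac{8\|u\|_2^2}{b}\le\frac{e^{-2M}}4.
\]
Fix $w$ in the block. By \eqref{eq:coef}, we have $|\widehat{g_w}(v)|\ge e^{-M}/2$ for each of its $r$ vertices $v$. Thus
\[
1\ge\|g_w\|_2^2\ge\frac{re^{-2M}}4>1,
\]
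a contradiction. So \eqref{eq:b} is false, and
\[
k\le r(b+1)\le5e^{2M}\big(32e^{2M}\|u\|_2^2+1\big)\le160e^{4M}\big(1+\|u\|_2^2\big),
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:sail}}

Put $\Gamma=\conv(C_v\cap\Z^2\setminus\{0\})$. Its vertices are $w_0,\dots,w_\ell$, and $w_0,w_\ell$ are the primitive vectors on the two boundary rays of $C_v$.

(1) The line through $w_{i-1}$ and $w_i$ supports $\Gamma$ and separates it from the origin. The triangle with vertices $0,w_{i-1},w_{i-1}+\delta_i$ lies in $C_v$, so it contains no lattice point besides its vertices. By Pick's formula, $\det(w_{i-1},\delta_i)=\pm1$. Also $\det(w_i,\delta_i)=\det(w_{i-1},\delta_i)$.

(2) By (1), the lattice points of the sector between the rays through $w_{i-1}$ and $w_i$, with the second closed ray removed, form the set
\[
\{aw_{i-1}+b\delta_i:a\ge1,\ b\ge0\}\setminus\{aw_i+b\delta_i:a\ge1,\ b\ge0\},
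\]
where $a,b$ are integers. The second set is contained in the first, so the generating function of the sector is the $i$th summand. These sectors and the closed ray through $w_\ell$ partition $C_v$.

(3) The set $\Gamma$ contains $[w_0,w_\ell]+C_v$, so its vertices lie in the triangle with vertices $0,w_0,w_\ell$. This triangle is contained in $P-v$, because $P$ has integer vertices. Hence every $w_i$ belongs to $(P-v)\cap\Z^2\setminus\{0\}$. The convex hull of that set is contained in $\Gamma$, where $w_i$ is extreme. So $w_i$ is a vertex of the hull.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Preliminaries}

We start with two upper bounds, both obtained by taking finite differences.

\begin{lemma}\label{lem:tight}
Let $d\ge1$.
\begin{enumerate}
\item For every shape, the family $(R^{-(d-1)/2}F_R)_{R\ge1}$ is bounded in measure.
\item For a rational shape, the family $(F_R)_{R\ge1}$ is bounded in measure.
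\end{enumerate}
\end{lemma}

\begin{proof}
(1) At most $CR^{d-1}$ lines parallel to the first axis meet $Q_R$, and each meets it in consecutive lattice points. Therefore $\|(1-e(\theta_1))F_R\|_2^2\le CR^{d-1}$. The factor $1-e(\theta_1)$ does not depend on $R$ and is nonzero almost everywhere, so the claim follows.

(2) For each set of facet normals that does not span $\R^d$, choose a nonzero integer vector orthogonal to all its members. Call the chosen vectors $b_1,\dots,b_r$, and let $\rho=\sum_j|b_j|$. The coefficient at $x$ of $F_R\prod_j(1-e(b_j\cdot\theta))$ is
\[
\sum_{J\subset\{1,\dots,r\}}(-1)^{\#J}\,\mathbf 1_{R\Omega}\Big(x-\sum_{j\in J}b_j\Big).
\]
Consider the facet hyperplanes of $R\Omega$ within distance $\rho$ of $x$. If their normals do not span $\R^d$, some $b_j$ is parallel to all of these hyperplanes, and the terms cancel in pairs. Otherwise $x$ is within distance $\rho$ of $d$ facet hyperplanes with independent normals. The number of such $x$ is bounded independently of $R$. Hence $|F_R(\theta)|\le C\prod_j|1-e(b_j\cdot\theta)|^{-1}$.
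\end{proof}

The next lemma is a form of the well-known fact that irrational slopes lie at infinity in the Farey graph.

\begin{lemma}\label{lem:farey}
If $\Omega\subset\R^2$ is not rational, then $N_R\to\infty$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Suppose that $N_R\le N$ along a sequence $R\to\infty$. The polygons $P_R=\conv Q_R$ have at most $N$ vertices, and $P_R/R\to\Omega$ in Hausdorff distance. Pass to a subsequence along which the number of vertices is constant and the rescaled vertices converge. Then $\partial\Omega$ is a union of finitely many limiting segments. So $\Omega$ is a polygon, and the direction of each side is a limit of edge directions of $P_R$.

Some side of $\Omega$ has irrational slope $\alpha$. Choose a second side not parallel to it, and choose two edges of $P_R$ whose directions converge to those of the two sides. Apply Lemma~\ref{lem:sail}(1) at the vertices between these edges. This gives integer vectors $b_0,\dots,b_m$, with $m\le2N$, such that $b_0$ and $b_m$ are parallel to the two edges and $|\det(b_j,b_{j+1})|=1$ for all $j$. We may assume that $m$ is constant.

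If the slope of $b_j$ tends to $\alpha$, then $|b_j|\to\infty$ because $\alpha$ is irrational. The sine of the angle between $b_j$ and $b_{j+1}$ is $1/(|b_j||b_{j+1}|)$, which tends to $0$. So the slope of $b_{j+1}$ tends to $\alpha$ too. By induction the slope of $b_m$ tends to $\alpha$, contrary to the choice of the second side.
\end{proof}

\subsection{Core of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Omega$ is rational and $pK\to\infty$, then $F_R/\sqrt{pK}\to0$ in measure by Lemma~\ref{lem:tight}(2). Proposition~\ref{prop:criterion}(2) gives the semicircle law.

If $\Omega\subset\R^2$ is not rational, take $p=\min(1,N_R^{1/5}/K)$. Then $pK\to\infty$ by Lemma~\ref{lem:farey}. Since $pK\le N_R^{1/5}$, the semicircle law fails by Theorem~\ref{thm:kernel}.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

\begin{prop}\label{prop:log}
Under either assumption of Theorem~\ref{thm:poly}, the function $f_R=F_R/(\log R)^{d-1}$ satisfies, for large $R$ and all $t>0$,
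\[
\meas\{|f_R|>t\}\le\frac Ct\qquad\text{and}\qquad\int|f_R|^{1/2}\ge c.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By the first bound, $f_R$ is bounded in measure and $|f_R|^{1/2}$ is uniformly integrable. The second bound then shows that $f_R$ does not tend to $0$ in measure along any sequence $R\to\infty$. Hence $F_R/\sqrt{pK}\to0$ in measure exactly when $pK/(\log R)^{2d-2}\to\infty$. As $\log K\sim d\log R$, Proposition~\ref{prop:criterion}(2) applies.
\end{proof}

\subsection{The upper bound}

Near any of its points, $\Omega$ coincides with an intersection of at most $d$ closed half-spaces. A smooth partition of unity therefore expresses $F_R$ as a fixed finite sum of terms
\[
\Pi_1\cdots\Pi_d\,g,\qquad g(\theta)=\sum_{x\in\Z^d}\varphi(x/R)e(x\cdot\theta).
\]
Here $\varphi\in C_c^\infty(\R^d)$ does not depend on $R$, and each $\Pi_j$ is the identity or the projection onto the frequencies in a closed half-space.

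Poisson summation gives $\|g\|_1\le\|\widehat\varphi\|_{L^1(\R^d)}$, and clearly $\|g\|_\infty\le CR^d$. Thus $\|g\|_r\le C$ for $r=1+1/\log R$. The $L^r$ estimate of Theorem~\ref{thm:riesz} yields
\[
\|\Pi_2\cdots\Pi_dg\|_1\le\|\Pi_2\cdots\Pi_dg\|_r\le C(\log R)^{d-1}.
\]
The weak-type estimate of the same theorem, applied to $\Pi_1$, proves the first bound of Proposition~\ref{prop:log}.

\subsection{The lower bound}

The idea is to continue $F_R$ to complex arguments, where it becomes a sum of positive terms concentrated in a thin box at a corner. Boxes with little overlap give separate contributions to $\int|F_R|^{1/2}$.

\begin{lemma}\label{lem:boxes}
Let $w\in\R^d$, and let $\lambda_1,\dots,\lambda_d$ be independent linear forms such that $\lambda_i(x-w)\ge0$ for all $x\in\Omega$ and all $i$. Let
\[
\B_k=\{x:|\lambda_i(x)|\le T_{k,i}\text{ for all }i\},\qquad1\le k\le\ell,
\]
where $T_{k,i}>0$. Suppose that, for all $k$ and all $t\ge1$,
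\begin{gather}
\#\big(Q_R\cap(Rw+\B_k)\big)\ge c_1\ell,\label{eq:many}\\
\sum_{j,j'=1}^\ell\#\big(\Z^d\cap t(\B_j\cap\B_{j'})\big)\le C_1t^d\ell^2.\label{eq:overlap}
\end{gather}
Then $\int|F_R|^{1/2}\ge c\,\ell^{1/2}$, where $c>0$ depends only on $c_1$, $C_1$ and $d$.
\end{lemma}

\begin{proof}
Identify each form $\lambda_j$ with a vector. The entire function
\[
\Psi(\zeta)=\sum_{x\in Q_R}\exp\Big(i\sum_{j=1}^d\zeta_j\lambda_j(x-Rw)\Big)
\]
is bounded on the product of the closed upper half-planes. For real $\zeta$, its modulus is $|F_R(\sum_j\zeta_j\lambda_j/2\pi)|$.

Fix $k$, and let $\tau_1,\dots,\tau_d$ be independent symmetric Cauchy variables with scales $1/T_{k,1},\dots,1/T_{k,d}$. The point $\sum_j\tau_j\lambda_j/2\pi$ has a density $\rho_k$ on $\T^d$, with
\[
\widehat{\rho_k}(x)=\exp\Big(-\sum_j|\lambda_j(x)|/T_{k,j}\Big).
\]
In each variable, $|\Psi|^{1/4}$ is bounded and subharmonic on the upper half-plane, so it is at most the Poisson integral of its boundary values. Applying this to one variable after another gives
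\[
\int|F_R|^{1/4}\rho_k=\E|\Psi(\tau)|^{1/4}\ge\Psi(i/T_{k,1},\dots,i/T_{k,d})^{1/4}\ge(e^{-d}c_1\ell)^{1/4}.
\]
In the last step all terms of $\Psi$ are positive, and those counted in \eqref{eq:many} are at least $e^{-d}$.

Outside $t(\B_j\cap\B_k)$ we have $\widehat{\rho_j}\widehat{\rho_k}\le e^{-t}$. By Parseval's identity,
\[
\int\rho_j\rho_k\le\sum_{t=1}^\infty e^{1-t}\,\#\big(\Z^d\cap t(\B_j\cap\B_k)\big).
\]
So \eqref{eq:overlap} shows that $\rho=\ell^{-1}\sum_k\rho_k$ satisfies $\|\rho\|_2\le C$. Finally,
\[
c\,\ell^{1/4}\le\int|F_R|^{1/4}\rho\le C\Big(\int|F_R|^{1/2}\Big)^{1/2}.\qedhere
\]
\end{proof}

To finish the proof of Proposition~\ref{prop:log}, we construct $\ell\ge c(\log R)^{d-1}$ boxes in each of the two cases.

\medskip\noindent\textit{Polygons.} Let $\alpha$ be a typical slope of a side. By symmetry, $\Omega$ lies below one of its sides of slope $\alpha$. Let $w$ be the left endpoint of that side. Put $\lambda_1(a,b)=\alpha a-b$, and let $\lambda_2(x-w)\ge0$ be the inequality defining the other side at $w$. Let $\ell$ be the number of $k\ge1$ with $q_k\le\sqrt R$. Then $c\log R\le\ell\le C\log R$. We take
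\[
T_{k,1}=3/q_k,\qquad T_{k,2}=C_2\ell q_k
\]
for a large constant $C_2$, and use the facts listed in Theorem~\ref{thm:cf}.

To check \eqref{eq:many}, let $a$ run through $\ell q_k$ consecutive integers, starting a large constant distance to the right of the abscissa of $Rw$. For each $a$, let $b$ be the largest integer such that $x=(a,b)$ satisfies $\lambda_1(x-Rw)\ge0$. Since $\ell q_k=o(R)$, these points belong to $R\Omega$ for large $R$. They satisfy $\lambda_2(x-Rw)\le T_{k,2}$ if $C_2$ is large enough.

The number $\lambda_1(x-Rw)$ is the fractional part of $\alpha a-\lambda_1(Rw)$. As $a$ runs through $q_k$ consecutive integers, these numbers lie within $1/q_k$ of the respective points of a translate of $q_k^{-1}\Z/\Z$. So one of them is at most $3/q_k$. This gives $\ell$ points of $Q_R\cap(Rw+\B_k)$.

To check \eqref{eq:overlap}, let $j\le k$. A point $(a,b)\in t(\B_j\cap\B_k)$ satisfies
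\[
|\alpha a-b|\le3t/q_k\qquad\text{and}\qquad|a|\le Ct\ell q_j.
\]
Cover this range of $a$ by at most $Ct(1+\ell q_j/q_k)$ runs of $q_k$ consecutive integers. For $a$ in one run and $b\in\Z$, the numbers $\alpha a-b$ are at least $1/(2q_k)$ apart. So each run contributes at most $Ct$ points, and
\[
\#\big(\Z^2\cap t(\B_j\cap\B_k)\big)\le Ct^2(1+\ell q_j/q_k).
\]
Since $\sum_{j\le k}q_j\le4q_k$, summation over $j$ and $k$ gives \eqref{eq:overlap}.

\medskip\noindent\textit{Parallelepipeds.} Work in the coordinates $(\lambda_1,\dots,\lambda_d)$, in which $\Z^d$ becomes a lattice $\Lambda$. Let $\delta$ be the infimum in \eqref{eq:norm}. An axis-parallel box of volume less than $\delta$ contains at most one point of $\Lambda$.

Every image of $\Lambda$ under a diagonal matrix of determinant one has the same covolume, and has no nonzero vector shorter than $\delta^{1/d}$. By Minkowski's second theorem, these lattices have uniformly bounded covering radii. Hence there is $V_0$ such that every axis-parallel box of volume at least $V_0$ meets $\Lambda$. By slicing, an axis-parallel box of volume $V$ contains at least $\lfloor V/V_0\rfloor$ and at most $1+V/\delta$ points of $\Lambda$.

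Define $w$ by $\lambda_i(w)=-1$ for all $i$. Put $h=\lfloor\frac12\log_2R\rfloor$ and $\ell=h^{d-1}$. Index the boxes by $k\in\{1,\dots,h\}^{d-1}$, and set
\[
T_{k,i}=2^{k_i}\quad(i<d),\qquad T_{k,d}=\ell\,2^{-k_1-\dots-k_{d-1}}.
\]
For large $R$, the set $R\Omega\cap(Rw+\B_k)$ is a box of volume $\ell$, which gives \eqref{eq:many}. The box $t(\B_j\cap\B_k)$ has volume at most $(2t)^d\ell\,2^{-\|j-k\|_\infty}$, which gives \eqref{eq:overlap}. The proof of Proposition~\ref{prop:log} is complete.\qed

\section{Proof of Theorem~\ref{thm:curved}}\label{sec:curved}

Put $f_R=R^{-(d-1)/2}F_R$. The quantities $pK/R^{d-1}$, $pR$ and $pK^{1/d}$ have the same order. Part (1) is therefore immediate from Lemma~\ref{lem:tight}(1) and Proposition~\ref{prop:criterion}(2). From now on $\partial\Omega$ is smooth and positively curved.

\subsection{Preliminaries}

Let $\varphi$ be a smooth even probability density supported in $\Omega$, and let $\varphi_\eps(x)=\eps^{-d}\varphi(x/\eps)$. Define $f_{R,\eps}$ in the same way as $f_R$, with $\mathbf 1_{R\Omega}*\varphi_\eps$ in place of $\mathbf 1_{R\Omega}$. These two weights take values in $[0,1]$, and differ only on $(R+\eps)\Omega\setminus(R-\eps)\Omega$. Parseval's identity and the lattice point count in Theorem~\ref{thm:hlawka} give
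\begin{equation}\label{eq:smooth}
\limsup_{R\to\infty}\|f_R-f_{R,\eps}\|_2^2\le C\eps.
\end{equation}
By Poisson summation,
\begin{equation}\label{eq:poisson}
f_{R,\eps}(\theta)=\sum_{m\in\Z^d}R^{(d+1)/2}\,\widehat{\mathbf 1_\Omega}(R(m+\theta))\,\widehat\varphi(\eps(m+\theta)).
\end{equation}
By Theorem~\ref{thm:hlawka} again, the $m$th term has modulus at most
\begin{equation}\label{eq:term}
C|m+\theta|^{-(d+1)/2}\,|\widehat\varphi(\eps(m+\theta))|.
\end{equation}
This bound does not depend on $R$, and it decays rapidly in $m$.

\subsection{Core of the proof}

\begin{proof}[Proof of part (2)]
By Proposition~\ref{prop:criterion}(2), it suffices to show that $f_R$ does not tend to $0$ in measure along any sequence $R\to\infty$. Put
\[
g_R=(1-e(\theta_1))^df_R,\qquad g_{R,\eps}=(1-e(\theta_1))^df_{R,\eps}.
\]
At least $cR^{d-1}$ lines parallel to the first axis meet $Q_R$. At the first point of $Q_R$ on each such line, $g_R$ has coefficient $R^{-(d-1)/2}$. Hence $\|g_R\|_2\ge c$.

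On the other hand, $|1-e(\theta_1)|\le2\pi|m+\theta|$ for every $m$. So \eqref{eq:term} bounds $\|g_{R,\eps}\|_\infty$ by a constant $C_\eps$ independent of $R$. It follows that
\[
\|g_R\|_2\le\eps+\|g_R-g_{R,\eps}\|_2+C_\eps\meas\{|g_R|>\eps\}^{1/2}.
\]
If $f_R\to0$ in measure along a sequence, then \eqref{eq:smooth} gives $c\le\eps+C\sqrt\eps$. This is false for small $\eps$.
\end{proof}

\begin{proof}[Proof of part (3)]
We first show that $\Theta$ and the phases $R|m+\Theta|\bmod1$ converge jointly, in finite-dimensional distributions, to $\Theta$ and the $\Phi_m$. Let $(k_m)$ be a nonzero, finitely supported family of integers, and put
\[
h(\theta)=\sum_mk_m|m+\theta|.
\]
The function $h$ is real analytic on $\R^d\setminus\Z^d$, which is connected because $d\ge2$. It is not constant there, since it is continuous on $\R^d$ and not differentiable at $-m$ when $k_m\ne0$. So $\nabla h\ne0$ almost everywhere, and $h$ maps absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, $\E[\psi(\Theta)e(Rh(\Theta))]\to0$ for every bounded measurable $\psi$. This proves the joint convergence.

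Now insert \eqref{eq:bessel} into \eqref{eq:poisson}, and use \eqref{eq:term} to discard large $m$. For fixed $\eps$, we find that $f_{R,\eps}(\Theta)$ converges in distribution to
\[
Y_\eps=\frac1\pi\sum_m\widehat\varphi(\eps(m+\Theta))\frac{\cos(2\pi\Phi_m)}{|m+\Theta|^{(d+1)/2}}.
\]
Conditionally on $\Theta$, we have $Y_\eps\to Y$ in $L^2$ as $\eps\to0$, by dominated convergence. Together with \eqref{eq:smooth}, this shows that $f_R(\Theta)\to Y$ in distribution.

If $pR\to\kappa\in(0,\infty)$, then $p\to0$ and $\sigma^2\sim2\kappa\vol(\Omega)R^{d-1}$. Proposition~\ref{prop:criterion}(1) gives the stated limit.

If $pR\to0$, then $p\to0$ and $\sigma^2=o(R^{d-1})$. Conditioning on all variables except $\Phi_0$ shows that $Y$ has no atom at $0$. So the distribution of $(1-p)F_R/\sigma$ tends vaguely to $0$, and the same proposition applies.
\end{proof}

\appendix

\section{Useful classical results}\label{sec:tools}

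\begin{thm}[Brion \cite{Brion}]\label{thm:brion}
For a convex polygon $P$ with integer vertices, the identity $\sum_{x\in P\cap\Z^2}z^x=\sum_vz^vS_v(z)$ holds between rational functions. Here $v$ ranges over the vertices of $P$, and $S_v$ is the generating function of $C_v\cap\Z^2$.
\end{thm}

\begin{thm}[Kolmogorov, M.~Riesz; see \cite{Zygmund}]\label{thm:riesz}
Let $\Pi$ be the projection onto the frequencies in a closed half-space of $\R^d$. For every trigonometric polynomial $g$, every $t>0$ and every $1<r\le2$,
\[
\meas\{|\Pi g|>t\}\le\frac{C\|g\|_1}t,\qquad\|\Pi g\|_r\le\frac C{r-1}\|g\|_r,
\]
with an absolute constant $C$.
\end{thm}

This is usually stated for $d=1$, and the general case reduces to that one. As $g$ has finitely many frequencies, the half-space can be perturbed to have a primitive integer normal without changing $\Pi g$. After a change of variables in $GL_d(\Z)$ and multiplication by a character, $\Pi$ is the Riesz projection in one variable.

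\begin{thm}[See \cite{Khinchin}]\label{thm:cf}
The convergents $h_k/q_k$, $k\ge1$, of an irrational number $\alpha$ are in lowest terms and satisfy $q_{k+1}>q_k$, $q_{k+2}\ge2q_k$ and $|\alpha-h_k/q_k|<q_k^{-2}$. For integers $a,b$ with $0<|a|<q_k$, one has $|\alpha a-b|\ge1/(2q_k)$. Moreover, $\log q_k=O(k)$ for almost every $\alpha$ and for every quadratic irrational.
\end{thm}

\begin{thm}[Hlawka \cite{Hlawka}]\label{thm:hlawka}
Let $d\ge2$, and let $\partial\Omega$ be smooth with positive Gaussian curvature. Then $|\widehat{\mathbf 1_\Omega}(\xi)|\le C|\xi|^{-(d+1)/2}$, and $\#Q_R=\vol(\Omega)R^d+o(R^{d-1})$.
\end{thm}

For the unit ball, the standard asymptotics of Bessel functions give, as $|\xi|\to\infty$,
\begin{equation}\label{eq:bessel}
\widehat{\mathbf 1_\Omega}(\xi)=\frac{J_{d/2}(2\pi|\xi|)}{|\xi|^{d/2}}=\frac{\cos\big(2\pi|\xi|-(d+1)\pi/4\big)+o(1)}{\pi|\xi|^{(d+1)/2}}.
\end{equation}

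\begin{thm}[See \cite{Biane,Pastur}]\label{thm:pastur}
For any probability measure $\nu$ on $\R$, the Stieltjes transform $m$ of $\SC\boxplus\nu$ satisfies $m(z)=s_\nu(z+m(z))$ for $\operatorname{Im}z>0$.
\end{thm}

We also use the standard perturbation bounds (see \cite{BS}), valid for real symmetric $n\times n$ matrices and $\operatorname{Im}z\ge1$:
\begin{equation}\label{eq:perturb}
|s_H(z)-s_{H'}(z)|\le\min\Big\{\Big(\frac1n\tr(H-H')^2\Big)^{1/2},\ \frac\pi n\rank(H-H')\Big\}.
\end{equation}

\section{Proof of Proposition~\ref{prop:criterion}}\label{sec:criterion}

Fix $z$ with $\operatorname{Im}z\ge2$. Convergence of Stieltjes transforms at all such points implies vague convergence, and weak convergence when the limit is a probability measure.

\subsection{Coupling with independent entries}

Let $Z$ be the adjacency matrix of the lattice edges not selected for rewiring. Let $r_x$ be the number of edges selected during the visit to $x$, a binomial variable with parameters $(K/2,p)$.

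Take independent uniform vertices $y_{x,j}$. The $j$th rewiring at $x$ uses the target $y_{x,j}$ if that target is allowed. Otherwise we say that it \emph{fails}, and carry it out with fresh randomness. This produces the law of Definition~\ref{def:model}.

Given the past, a rewiring at $x$ fails with probability $(1+\deg x)/n$. At all times $\deg x\le K+I_x$, where $I_x$ is the total number of times $x$ is used as a target. Since $\sum_xI_x\le nK/2$, the expected number of failures is at most
\[
\frac{pK}{2n}\Big(n+nK+\frac{nK}2\Big)\le pK^2.
\]

Let $r'_x$ be Poisson variables of mean $pK/2$, independent of each other and of everything else. Let $U$ be the adjacency matrix of the graph with edges $\{x,y_{x,j}\}$, $j\le r'_x$, after loops and multiplicities are discarded. By Poisson thinning, its entries above the diagonal are independent Bernoulli variables of mean $\gamma=1-e^{-pK/n}$. They are also independent of $Z$.

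An edge on which $A-Z$ and $U$ differ comes from a failure, or from an index $j$ between $r_x$ and $r'_x$. Each failure accounts for at most two such edges, and $\E|r_x-r'_x|\le\sqrt{pK}$. Both matrices have entries in $\{0,1\}$, so
\[
\frac1{n\sigma^2}\E\tr(A-Z-U)^2\le\frac{4K}n+\frac2{\sqrt{pK}}\to0.
\]

Let $D$ be the adjacency matrix of the initial lattice, and put
\[
B=\frac{(1-p)(D+I)}\sigma,\qquad X=\frac{Z+U-\E(Z+U)}\sigma.
\]
The matrices $(Z+U)/\sigma$ and $B+X$ differ by a matrix of rank one plus a matrix of norm at most $2/\sigma$. By \eqref{eq:perturb},
\begin{equation}\label{eq:reduce}
s_{A/\sigma}(z)-s_{B+X}(z)\to0\qquad\text{in probability}.
\end{equation}

\subsection{The self-consistent equation}

The matrix $X$ has zero diagonal and independent centered entries above it, bounded by $2/\sigma$. The variances $v_{xy}$ satisfy $v_{xy}\le\sigma^{-2}$ and
\[
\sum_yv_{xy}=\frac{Kp(1-p)+(n-1)\gamma(1-\gamma)}{\sigma^2}\to1.
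\]
Let $G=(B+X-z)^{-1}$ and $m=\E s_{B+X}(z)$. The law of $B+X$ is invariant under translations of the torus, so $\E G_{yy}=m$ for every $y$. We claim that
\begin{equation}\label{eq:var}
\var G_{yy}\le C\sigma^{-2}.
\end{equation}

Fix $a\ne b$. Let $W$ agree with $X$ in positions $(a,b)$ and $(b,a)$ and vanish elsewhere, and let $G^0=(B+X-W-z)^{-1}$. Then
\[
G^0=G+GWG^0=G+GWG+GWG^0WG.
\]
Put $\tau=|G_{ya}|^2+|G_{yb}|^2\le1$, and define $\tau^0$ from $G^0$ in the same way. The first identity gives $|\sqrt{\tau^0}-\sqrt\tau|\le|X_{ab}|\sqrt\tau$, so $\tau/2\le\tau^0\le2\tau$ for large $\sigma$. The second gives
\[
|G_{yy}-G^0_{yy}|\le2|X_{ab}G_{ya}G_{yb}|+X_{ab}^2\tau.
\]
Because $\tau^0$ is independent of $X_{ab}$, we have $\E[X_{ab}^2\tau]\le4v_{ab}\E\tau$. Hence
\[
\E|G_{yy}-G^0_{yy}|^2\le C\sigma^{-2}\,\E\big[|G_{ya}G_{yb}|^2+v_{ab}\tau\big].
\]
Sum over the pairs $\{a,b\}$, using $\sum_a|G_{ya}|^2\le1$. The Efron--Stein inequality then yields \eqref{eq:var}. In particular, $s_{B+X}(z)-m\to0$ in probability.

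Let $T=(B-z-m)^{-1}$. This deterministic matrix has norm at most $1/2$, and $T-G=T(X+m)G$. For a centered variable $\xi$ with $|\xi|\le2/\sigma$, Taylor's formula gives
\[
\E[\xi f(\xi)]=\E[\xi^2]\,\big(\E f'(\xi)+O(\sigma^{-1}\|f''\|_\infty)\big).
\]
We apply this conditionally to each entry of $X$, and obtain
\[
\frac1n\E\tr(XGT)=-\frac1n\sum_{x,y}v_{xy}\,\E\big[G_{yy}(GT)_{xx}+G_{yx}(GT)_{yx}\big]+O(\sigma^{-1}).
\]
The second term in brackets contributes $O(\sigma^{-2})$, by the Cauchy--Schwarz inequality. In the first, \eqref{eq:var} allows us to replace $G_{yy}$ by $m$ at a cost of $O(\sigma^{-1})$. Therefore $\frac1n\E\tr((X+m)GT)\to0$, which means that
\begin{equation}\label{eq:sce}
m=s_B(z+m)+o(1).
\end{equation}

\subsection{Conclusion of the proof}

The eigenvalues of $D+I$ are the values of $F_R$ on the grid $(L^{-1}\Z/\Z)^d$. In each variable, $F_R$ is a real trigonometric polynomial of degree $O(R)$. So a set $\{F_R\le t\}$ meets each coordinate circle in $O(R)$ arcs, and replacing one grid coordinate by a uniform coordinate changes its probability by $O(R/L)$. After $d$ such replacements, we see that $\mu_B$ and the distribution of $(1-p)F_R/\sigma$ have the same vague limits along any subsequence.

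Suppose that $\mu_B\to\nu$ vaguely, where $\nu$ has mass at most one. Then $s_B\to s_\nu$ locally uniformly. The map $\zeta\mapsto s_\nu(z+\zeta)$ sends the closed upper half-plane into itself with Lipschitz constant at most $1/4$, so it has a unique fixed point $m_\nu(z)$. By \eqref{eq:reduce}--\eqref{eq:sce},
\[
s_{A/\sigma}(z)\to m_\nu(z)\qquad\text{in probability}.
\]
If $\nu$ is a probability measure, then $m_\nu=s_{\SC\boxplus\nu}$ by Theorem~\ref{thm:pastur}. If $\nu=0$, then $m_\nu=0$. This proves part (1). Since $pK\le\sigma^2\le2pK$, the case $\nu=\delta_0$ gives sufficiency in part (2).

Conversely, assume that the semicircle law holds, and let $\nu$ be a vague limit point of $\mu_B$. With $s=s_{\SC}$, we have $s(z)=s_\nu(z+s(z))$ and $z+s(z)=-1/s(z)$. Hence $s_\nu(\zeta)=-1/\zeta$ on an open set, and $\nu=\delta_0$. It follows that $(1-p)F_R/\sqrt{pK}\to0$ in measure. Also,
\[
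\frac{p|F_R|}{\sqrt{pK}}\le\frac{|F_R|}{\sqrt K}\to0
\]
in measure, by Lemma~\ref{lem:tight}(1). Adding the two terms proves necessity.\qed

\begin{thebibliography}{99}

\bibitem{BS} Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{Barvinok} A.~I. Barvinok, A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, \emph{Math. Oper. Res.} 19 (1994).

\bibitem{Biane} P.~Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).

\bibitem{BCDL} P.~M. Bleher, Z.~Cheng, F.~J. Dyson and J.~L. Lebowitz, Distribution of the error term for the number of lattice points inside a shifted circle, \emph{Comm. Math. Phys.} 154 (1993).

\bibitem{Brion} M.~Brion, Points entiers dans les poly\`edres convexes, \emph{Ann. Sci. \'Ecole Norm. Sup.} 21 (1988).

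\bibitem{DS} E.~Dobrowolski and C.~Smyth, Mahler measures of polynomials that are sums of a bounded number of monomials, \emph{Int. J. Number Theory} 13 (2017).

\bibitem{DF} D.~Dolgopyat and B.~Fayad, Deviations of ergodic sums for toral translations I. Convex bodies, \emph{Geom. Funct. Anal.} 24 (2014); II. Boxes, \emph{Publ. Math. IH\'ES} 132 (2020).

\bibitem{FDBV} I.~J. Farkas, I.~Der\'enyi, A.-L. Barab\'asi and T.~Vicsek, Spectra of ``real-world'' graphs: beyond the semicircle law, \emph{Phys. Rev. E} 64 (2001).

\bibitem{HL} H.~Helson and D.~Lowdenslager, Prediction theory and Fourier series in several variables, \emph{Acta Math.} 99 (1958).

\bibitem{Hlawka} E.~Hlawka, \"Uber Integrale auf konvexen K\"orpern I, \emph{Monatsh. Math.} 54 (1950).

\bibitem{Kesten} H.~Kesten, Uniform distribution mod 1, \emph{Ann. of Math.} 71 (1960).

\bibitem{Khinchin} A.~Ya. Khinchin, \emph{Continued Fractions}, University of Chicago Press, 1964.

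\bibitem{KKP} A.~M. Khorunzhy, B.~A. Khoruzhenko and L.~A. Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996).

\bibitem{Kleinberg} J.~Kleinberg, The small-world phenomenon: an algorithmic perspective, \emph{Proc. 32nd ACM Symposium on Theory of Computing}, 2000.

\bibitem{KL} Yu.~Kolomoitsev and E.~Liflyand, Asymptotics of the Lebesgue constants for a $d$-dimensional simplex, arXiv:2004.12236.

\bibitem{Lif} E.~Liflyand, Estimates of Lebesgue constants via Fourier transforms. Many dimensions, arXiv:funct-an/9501003.

\bibitem{MO} G.~Meunier and S.~O'Rourke, Limiting spectral distribution for the adjacency matrix of the Watts--Strogatz random graph, arXiv:2607.28817.

\bibitem{Nakkirt} P.~Nakkirt, The eigenvalue distribution of the Watt-Strogatz random graph, arXiv:2009.00332.

\bibitem{NW} M.~E.~J. Newman and D.~J. Watts, Scaling and percolation in the small-world network model, \emph{Phys. Rev. E} 60 (1999).

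\bibitem{Pastur} L.~A. Pastur, On the spectrum of random matrices, \emph{Theoret. Math. Phys.} 10 (1972).

\bibitem{Shl} D.~Shlyakhtenko, Random Gaussian band matrices and freeness with amalgamation, \emph{Int. Math. Res. Not.} (1996).

\bibitem{Skriganov} M.~M. Skriganov, Constructions of uniform distributions in terms of geometry of numbers, \emph{Algebra i Analiz} 6 (1994).

\bibitem{Watts} D.~J. Watts, \emph{Small Worlds}, Princeton University Press, 1999.

\bibitem{WS} D.~J. Watts and S.~H. Strogatz, Collective dynamics of `small-world' networks, \emph{Nature} 393 (1998).

\bibitem{Zygmund} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
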